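# Learning with Finite Memory from a Finite Sample: The Memory–Sample Trade-off for Time-Invariant Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with $M$ states and one fixed update rule sees $n$ tosses of a coin with bias $+\varepsilon$ or $-\varepsilon$, and must name the sign. Hellman and Cover showed in 1970 that $\Theta(1/\varepsilon)$ states are necessary and sufficient when the rule is fixed and $n\to\infty$. How many states are needed at a prescribed finite $n$? We answer this question up to a factor $O(\log(1/\varepsilon))$, uniformly over all $n\ge C_0\varepsilon^{-2}$. The answer is

$$\frac1{n\varepsilon^3}+\frac{1}{\bigl(\varepsilon^2\log(2+n\varepsilon^{7/3})\bigr)^{1/3}}+\frac1{\sqrt\varepsilon}.$$

There are four results. The *Short-Horizon Sensitivity Theorem* bounds the derivative of the acceptance probability with respect to the bias by $(Mn)^{1/3}$. The *Horizon-Free Sensitivity Theorem* bounds it by $O(\log M)\cdot\min\{M^2,M^{3/2}\sqrt{\log(nM)}\}$, with no mixing assumption. The *Phase-Slip Theorem* constructs learners that store evidence in the phase of a clock. The *Memory–Sample Trade-off Theorem* shows that these bounds match.

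As a consequence, relative errors of size $\varepsilon$ in the transition probabilities of any $M$-state Markov chain change its law at any time by $O(\varepsilon M^2\log M)$. The factor $M^2$ is optimal.

## 1. Introduction

### 1.1. Context and Motivation

An online learner compresses its past into a state and updates that state after each sample. Recurrent models and finite-state controllers apply the same update at every step. If such a learner needs a clock, it must pay for the clock with its own states.

The basic statistical task for these learners is to decide between two hypotheses. Hellman and Cover [1] solved its infinite-sample version exactly. For $\pm1$-valued samples with mean $\pm\varepsilon$ and equal priors, the infimum of the long-run error over $M$-state rules is

$$\Bigl(1+\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^{M-1}\Bigr)^{-1}.\tag{1}$$

Error $1/3$ therefore costs $\Theta(1/\varepsilon)$ states.

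### 1.2. The Finite-Sample Problem

Flower and Hellman [2] and Cover, Freedman and Hellman [3] studied the version in which the decision is read after exactly $n$ samples. The designer knows $n$, but the update rule cannot depend on the current time.

Formula (1) is not a lower bound for this problem, because a time-invariant rule can profit from knowledge of $n$ [3]. The difficulty lies in the transient behavior of the state process. It can oscillate for an arbitrarily long time, and a small change of frequency can build up into a large change of phase. The question is how much memory this saves at each sample size.

### 1.3. Existing Results and Their Limitations

Three kinds of results bear on the question.

(a) Arguments based on stationary distributions [1, 11] say nothing about a chain that has not mixed by time $n$.

(b) Lower bounds for time-varying learners [6–9] do apply, but they weaken as $n$ grows. With a free clock and enough samples, four states suffice for every $\varepsilon$ [4].

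(c) Standard perturbation bounds for the time-$n$ law of a Markov chain grow with the horizon or with the mixing time [12, 13].

**The gap.** To our knowledge, the order of the memory required in the finite-sample problem has not been determined. We know of no earlier time-invariant learner with $\varepsilon^{-1+\Omega(1)}$ states, and of no earlier lower bound $\varepsilon^{-\Omega(1)}$ valid for all $n$.

### 1.4. Contributions

1. **Theorem 1 (Short-Horizon Sensitivity)** gives the lower bound $M=\Omega(1/(n\varepsilon^3))$, even for time-varying learners.

2. **Theorem 2 (Horizon-Free Sensitivity)** limits what any amount of time can do for a time-invariant learner. Its main tool is an $L^1$ inequality for approximate eigenvectors of stochastic matrices.

3. **Theorem 3 (Phase-Slip Learners)** gives one family of learners that covers every regime.

4. **Theorem 4 (Memory–Sample Trade-off)** determines the number of states up to constants for $n\le\varepsilon^{-7/3}$, and up to one logarithm for all larger $n$. Up to logarithms, polynomially many samples reduce the memory to $\varepsilon^{-2/3}$ and no further. Unlimited samples reduce it to $\varepsilon^{-1/2}$ and no further.

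## 2. Related Work

### 2.1. Finite-Memory Hypothesis Testing

Cover [4] treated time-varying rules, and Hellman and Cover [1] treated time-invariant ones. See [5] for a survey. The closest work is [3], which shows that knowing the sample size can lower the error and partly describes the optimal rules. We quantify this gain. One component of our construction is the random-walk amplifier familiar from [1].

### 2.2. The Coin Problem

For time-varying rules, or read-once branching programs, the task is called the coin problem [6–9]. Braverman, Garg and Zamir [9] located a threshold at $\varepsilon=n^{-1/3}$. Logarithmic width suffices for polynomially larger biases, and polynomial width is necessary for polynomially smaller ones.

The exponent $1/3$ in Theorem 1 is thus theirs. We give a short proof with the dependence on $M$ that we need, using a weighted form of the pairwise-distance potential of Braverman, Rao, Raz and Yehudayoff [10]. Theorem 2 has no counterpart for time-varying rules.

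### 2.3. Perturbation of Markov Chains

O'Cinneide [11] showed that relative errors of size $\varepsilon$ change the stationary distribution by $O(M\varepsilon)$. The area bound of Lahiri and Ganguli [14] for finite-state synapses is a related linear bound. Li, Wang and Yang [15] used finite-horizon perturbation analysis to obtain horizon-independent sample complexity in reinforcement learning, with exponential dependence on the number of states. We bound the law of a single chain at a single time, and the correct dependence turns out to be quadratic.

### 2.4. Analytic Tools

Lemma 2 is related to the polygon and rational-approximation arguments of Dmitriev and Dynkin [16] and Karpelevich [17], who located the eigenvalues of stochastic matrices. We need to control approximate eigenvectors as well. The passage from resolvents to matrix powers follows LeVeque and Trefethen [18] and uses Spijker's lemma [19]. Lemma 1 is a version of the entropy argument for martingale variation, as in Neyman [20].

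## 3. Formal Framework

### 3.1. Learning Model

The samples $\xi_1,\dots,\xi_n\in\{-1,+1\}$ are independent with mean $\theta$.

**Definition 1 (Learner).** An $M$-state learner consists of stochastic $M\times M$ matrices $A^+,A^-$, an initial distribution $\mu$ (a row vector), and a vector $w\in[0,1]^M$. On sample $\xi$ it moves from state $i$ to state $j$ with probability $A^\xi_{ij}$. If it is in state $i$ after $n$ samples, it accepts with probability $w_i$.

Put

$$P_\theta=\frac{1+\theta}2A^++\frac{1-\theta}2A^-,\qquad K=\frac{A^+-A^-}2,\qquad a(\theta)=\mu P_\theta^n w.$$

The acceptance probability $a(\theta)$ is a polynomial that maps $[-1,1]$ into $[0,1]$. We have $P_{\theta+\zeta}=P_\theta+\zeta K$, and

$$K\mathbf 1=0,\qquad |K_{ij}|\le 2(P_\theta)_{ij}\quad\text{for }|\theta|\le\tfrac12.\tag{2}$$

### 3.2. Complexity Measure

**Definition 2 (State Complexity).** Let $0<\varepsilon\le1/2$. A learner *succeeds* if $a(\varepsilon)\ge2/3$ and $a(-\varepsilon)\le1/3$. The least number of states of a successful learner is $M^*(\varepsilon,n)$. The learner may depend on $\varepsilon$ and $n$.

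By the mean value theorem, a successful learner satisfies

$$\max_{|\theta|\le\varepsilon}|a'(\theta)|\ge\frac1{6\varepsilon}.\tag{3}$$

### 3.3. Conventions and Cited Facts

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown. We use three classical facts.

**Fact F1 (Dirichlet).** For real $x$ and an integer $Q\ge1$, there are coprime integers $k,q$ with $1\le q\le Q$ and $|qx-k|\le1/Q$.

**Fact F2 (Bernstein).** A polynomial $T$ of degree at most $d$ satisfies $|T'(0)|\le (d/r)\max_{[-r,r]}|T|$.

**Fact F3 (Spijker [19]).** Let $g$ be a ratio of polynomials of degree at most $M$, with no pole on a circle $\Gamma$. Then $\int_\Gamma|g'(z)|\,|dz|\le2\pi M\max_\Gamma|g|$.

## 4. Main Results

We begin with five lemmas. The two sensitivity bounds follow, then the construction, and finally the trade-off.

### 4.1. Auxiliary Lemmas

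Lemmas 1 and 2 prepare the central inequality, Lemma 3. Lemma 4 turns a crude bound at complex biases into a derivative bound. Lemma 5 is used in the construction.

**Lemma 1 (Martingale Variation).** Let $Y_0=0,Y_1,\dots,Y_q$ be a real martingale with $|Y_s|\le R$ and $\mathbb E|Y_q|\le B$, where $B>0$. Then

$$\sum_{s<q}\mathbb E|Y_{s+1}-Y_s|\le B\sqrt{6q\log(1+R/B)}.$$

*Proof.* Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=1/(B+|x|)$. Then $\psi(x)\le|x|\log(1+R/B)$ on $[-R,R]$. Put $D_s=B+|Y_s|+|Y_{s+1}|$. Taylor's formula and the martingale property give

$$\sum_{s<q}\mathbb E\frac{(Y_{s+1}-Y_s)^2}{D_s}\le2\,\mathbb E\psi(Y_q)\le2B\log(1+R/B).$$

Since $\mathbb E|Y_s|\le B$ for every $s$, we have $\sum_{s<q}\mathbb ED_s\le3qB$. Apply Cauchy–Schwarz. ∎

**Lemma 2 (Approximate Period).** Let $M\ge2$ and $S(\alpha)=\sum_{i=1}^Mc_i|\sin(\alpha-\alpha_i)|$ with $c_i\ge0$. Suppose that, for some $\varphi\in\mathbb R$ and $\eta>0$,

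$$S(\alpha-\varphi)\le S(\alpha)+\eta\quad\text{for all }\alpha.\tag{4}$$

Then there is an integer $1\le q\le20M$ such that

$$|S(\alpha-q\varphi)-S(\alpha)|\le C\sqrt{qM}\,\eta\quad\text{for all }\alpha.$$

*Proof.* Let $V=\sum_ic_i$, which we may assume is positive. The function $S$ is $\pi$-periodic and $V$-Lipschitz, and its mean is $2V/\pi$. It has at most $M$ corners per period and satisfies $S''=-S$ elsewhere. The function $S(\alpha)+V\alpha^2/2$ is convex. So for each $\alpha$ there is a number $s(\alpha)$ with

$$S(\alpha+x)\ge S(\alpha)+s(\alpha)x-Vx^2/2\quad\text{for all }x.\tag{5}$$

Here $s=S'$ away from corners, and $s=0$ at a maximum of $S$.

By F1, choose coprime $k,q$ with $1\le q\le20M$ such that $h=q\varphi-k\pi$ satisfies $|h|\le\pi/(20M)$. If $h=0$ there is nothing to prove. Replacing $S(\alpha)$ by $S(-\alpha)$ and $\varphi$ by $-\varphi$ if necessary, assume $h>0$. Note that $M,q\le\pi/h$.

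**Step 1: $hV\le CMq\eta$.** Iterating (4) $q$ times shows that

$$D(\alpha):=S(\alpha+h)-S(\alpha)+q\eta\ge0.$$

By periodicity, the integral of $D$ over a period is $\pi q\eta$.

Let $I$ be the interval of length $3/4$ centered at a maximum of $S$. On $I$ we have $S\ge(2/\pi-3/8)V\ge V/4$. Consider those $\alpha$ for which $[\alpha,\alpha+h]$ lies in $I$ and contains no corner. They form at most $M+1$ intervals, whose lengths $l_j$ satisfy $\sum_jl_j\ge3/4-(M+1)h\ge1/2$. On these intervals,

$$D'(\alpha)=-\int_\alpha^{\alpha+h}S\le-hV/4.$$

Since $D\ge0$, its integral over the $j$th interval is at least $hVl_j^2/8$. Therefore

$$\pi q\eta\ge\frac{hV}8\sum_jl_j^2\ge\frac{hV}{32(M+1)}.$$

**Step 2: $\max S-\min S\le C\eta/h$.** Since $k,q$ are coprime, any angle $t$ can be written as $t\equiv j_1k\pi/q+t'\pmod\pi$, with an integer $0\le j_1<q$ and $0\le t'<\pi/q$. Put $j_2=\lfloor t'/h\rfloor$ and $j=j_1+qj_2$. Then

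$$j\varphi\equiv j_1k\pi/q+j_1h/q+j_2h\pmod\pi.$$

So $j\varphi$ is within $h$ of $t$ modulo $\pi$, and $0\le j\le q+\pi/h\le2\pi/h$.

Take $t=\alpha_{\min}-\alpha_{\max}$, where $\alpha_{\min}$ and $\alpha_{\max}$ are a minimizer and a maximizer of $S$. By (5) and (4),

$$\max S-Vh^2/2\le S(\alpha_{\min}-j\varphi)\le\min S+2\pi\eta/h.$$

Step 1 gives $Vh^2\le ChMq\eta\le C\eta/h$, which proves the claim.

**Step 3: Conclusion.** Taking $x=s(\alpha)/V$ in (5) gives $|S'|^2\le2V(\max S-\min S)$ away from corners. Hence

$$|S(\alpha-h)-S(\alpha)|^2\le h^2\cdot CV\eta/h\le CMq\eta^2.$$

Finally, $S(\alpha-q\varphi)=S(\alpha-h)$. ∎

**Lemma 3 (Fluctuation of Approximate Eigenvectors).** Let $P$ be a stochastic matrix on $M\ge2$ states with stationary distribution $p$. For $v\in\mathbb C^M$ put

$$\|v\|=\sum_ip_i|v_i|,\qquad W(v)=\sum_{i,j}p_iP_{ij}\,|v_j-(Pv)_i|.$$

If $|\lambda|=1$ and $\|Pv-\lambda v\|\le\eta$ with $\eta>0$, then

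$$W(v)\le C\eta\,\min\Bigl\{M^2,\ M^{3/2}\sqrt{\log(2+\|v\|_\infty/\eta)}\Bigr\}.$$

*Proof.* The matrix $P$ is a contraction for $\|\cdot\|$, so

$$\|P^jv-\lambda^jv\|\le j\eta\quad\text{for all }j\ge0.\tag{6}$$

**Step 1: Choice of a period.** Write $\lambda=e^{\mathrm i\varphi}$ and set $S(\alpha)=\|\operatorname{Im}(e^{-\mathrm i\alpha}v)\|$. This has the form required in Lemma 2, with $c_i=p_i|v_i|$. Since $P$ is real,

$$S(\alpha-\varphi)\le\|P\operatorname{Im}(e^{-\mathrm i\alpha}v)\|+\eta\le S(\alpha)+\eta.$$

Let $q\le20M$ be given by Lemma 2, and put $y=P^qv$.

**Step 2: Fluctuation over one period.** Let $(X_s)$ be the stationary chain, and let $\mathbb E_i$ denote expectation for the chain started at $i$. For a convex 1-Lipschitz function $F:\mathbb C\to\mathbb R$, each Jensen gap $\mathbb E_iF(v(X_q))-F(y_i)$ is nonnegative. We bound one weighted gap by the sum of all of them. By stationarity and (6), every state $k$ satisfies

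$$p_k\bigl(\mathbb E_kF(v(X_q))-F(y_k)\bigr)\le\sum_ip_i\bigl(F(v_i)-F(\lambda^qv_i)\bigr)+q\eta.\tag{7}$$

Write $y_k=re^{\mathrm i\alpha}$ with $r\ge0$, and use the two functions

$$F_1(x)=|\operatorname{Im}(e^{-\mathrm i\alpha}x)|,\qquad F_2(x)=(|x|-r)_+.$$

Both vanish at $y_k$. The sum in (7) equals $S(\alpha)-S(\alpha-q\varphi)$ for $F_1$, and it equals zero for $F_2$.

Under $\mathbb E_k$, the variable $\operatorname{Re}(e^{-\mathrm i\alpha}v(X_q))-r$ has mean zero. Its mean absolute value is therefore twice the mean of its positive part, which is at most $2\mathbb E_kF_2(v(X_q))$. It follows that

$$p_k\,\mathbb E_k|v(X_q)-y_k|\le S(\alpha)-S(\alpha-q\varphi)+3q\eta\le C\sqrt{qM}\,\eta.$$

Summing over $k$ gives

$$\mathbb E|v(X_q)-y(X_0)|\le B:=C\sqrt q\,M^{3/2}\eta,\tag{8}$$

where we take $C\ge2$.

**Step 3: Fluctuation over one step.** The process $Y_s=(P^{q-s}v)(X_s)-y(X_0)$, for $0\le s\le q$, is a martingale. It satisfies $Y_0=0$, $|Y_s|\le2\|v\|_\infty$ and, by (8), $\mathbb E|Y_s|\le B$. Stationarity gives

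$$\mathbb E|Y_{s+1}-Y_s|=W(P^{q-s-1}v).$$

Taking $s=q-1$ yields $W(v)\le2B\le CM^2\eta$, which is the first bound.

For the second, $W$ is a seminorm on $\mathbb C^M$ with $W(\cdot)\le2\|\cdot\|$. By (6), every increment of $Y$ has mean absolute value at least $W(v)-2q\eta$. Apply Lemma 1 to the real and imaginary parts of $Y$:

$$q\bigl(W(v)-2q\eta\bigr)\le2B\sqrt{6q\log(1+2\|v\|_\infty/B)}.$$

Divide by $q$, and use $B/\sqrt q=CM^{3/2}\eta$, $B\ge2\eta$ and $q\le20M$. ∎

**Lemma 4 (Real and Complex Bounds).** Let $F$ be a polynomial with $|F|\le1$ on $[-1,1]$ and $|F|\le B$ on the closed unit disc, where $B\ge2$. Then $|F'(0)|\le4\lceil\log_2B\rceil$.

*Proof.* By Cauchy's estimate, the coefficients of $F$ have modulus at most $B$. Let $T$ be the truncation of $F$ to degree $d=\lceil\log_2B\rceil$. On $[-1/2,1/2]$ we have $|F-T|\le B2^{-d}\le1$, so $|T|\le2$. Now $F'(0)=T'(0)$, and F2 applies. ∎

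**Lemma 5 (Renewal Counts).** Let $T_1,T_2,\dots$ be positive i.i.d. variables with mean $\tau$ and variance at most $\kappa\tau^2$. Put $N=\max\{j\ge0:T_1+\dots+T_j\le n\}$ and $\nu=n/\tau$. For $x\ge2$,

$$\Pr(|N-\nu|\ge x)\le\kappa\,\frac{2\nu+x+1}{(x-1)^2}.$$

*Proof.* If $N\ge\nu+x$, the sum of the first $\lceil\nu+x\rceil$ variables is at least $x\tau$ below its mean. If $N\le\nu-x$, the sum of the first $\lfloor\nu-x\rfloor+1\le\nu$ variables is at least $(x-1)\tau$ above its mean. Apply Chebyshev's inequality to both events. ∎

### 4.2. Theorem 1: Short-Horizon Sensitivity

The first bound uses only that there are $M$ states at each time.

**Theorem 1 (Short-Horizon Sensitivity).** For every $M$-state learner and $|\theta|\le1/2$,

$$|a'(\theta)|\le\min\{\sqrt n,\ (Mn)^{1/3}\}.$$

The same holds if $A^\pm$ may depend on time.

*Proof.* Let $(X_t)$ be the state process at bias $\theta$, and let $Z_t=\mathbb E[w(X_n)\mid X_t]$. This is a martingale with values in $[0,1]$. For $0\le t<n$, put

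$$p_{t,k}=\Pr(X_t=k),\qquad D_{t,k}=\mathbb E\bigl[|Z_{t+1}-Z_t|\bigm|X_t=k\bigr],$$

with $D_{t,k}=0$ when $p_{t,k}=0$. The product rule gives $a'(\theta)=\sum_t\mu P_\theta^tKP_\theta^{n-1-t}w$. By (2),

$$|a'(\theta)|\le2\sum_{t,k}p_{t,k}D_{t,k}.$$

Orthogonality of martingale increments gives $\sum p_{t,k}D_{t,k}^2\le\operatorname{Var}Z_n\le1/4$. Cauchy–Schwarz now yields the bound $\sqrt n$.

Let $(X',Z')$ be an independent copy of $(X,Z)$. Then $|Z_t-Z'_t|$ is a submartingale. On the event $X_t=X'_t=k$ it equals zero, and by Jensen's inequality its expected next value is at least $D_{t,k}$. Hence

$$\sum p_{t,k}^2D_{t,k}\le\mathbb E|Z_n-Z_n'|\le1/2.$$

Since $(pD)^3=(pD^2)(p^2D)$, Hölder's inequality over the $Mn$ pairs $(t,k)$ gives

$$\sum p_{t,k}D_{t,k}\le(Mn)^{1/3}(1/4)^{1/3}(1/2)^{1/3}=\tfrac12(Mn)^{1/3}.$$

For time-dependent rules, replace matrix powers by the corresponding products. ∎

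### 4.3. Theorem 2: Horizon-Free Sensitivity

Theorem 1 allows the sensitivity to grow without bound in $n$. Time invariance rules this out.

**Theorem 2 (Horizon-Free Sensitivity).** For $M,n\ge2$, every $M$-state learner and $|\theta|\le1/2$,

$$|a'(\theta)|\le C\log M\cdot\min\bigl\{M^2,\ M^{3/2}\sqrt{\log(nM)}\bigr\}.$$

**Corollary 2.1 (Relative Errors Do Not Accumulate).** Let $P,\tilde P$ be stochastic matrices on $M\ge2$ states with $|P_{ij}-\tilde P_{ij}|\le\varepsilon(P_{ij}+\tilde P_{ij})$ for all $i,j$, where $0<\varepsilon\le1/2$. For every initial distribution $\mu$ and every $n$,

$$\|\mu P^n-\mu\tilde P^n\|_{\rm TV}\le C\varepsilon M^2\log M.$$

*Proof of Theorem 2.* Write $P=P_\theta$, $\rho=1-1/n$ and $R(z)=(I-zP)^{-1}$.

**Step 1: A chain with restarts.** Define

$$\hat P=\rho P+\frac1{nM}\mathbf 1\mathbf 1^\top,\qquad p=\frac1{nM}\mathbf 1^\top R(\rho).$$

Then $p$ is a strictly positive stationary distribution of the stochastic matrix $\hat P$. Let $\|\cdot\|$ and $W$ be as in Lemma 3, for $\hat P$ and $p$. Since $\rho\,pP\le p$ entrywise, we have $\|Pf\|\le\|f\|/\rho$ for all $f$.

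Fix $z$ with $|z|=\rho^2$, a nonzero $f\in\mathbb C^M$, and $v=R(z)f$. The Neumann series gives

$$\|v\|\le n\|f\|,\qquad \sum_j|v_j|\le\mathbf 1^\top R(\rho)|f|=nM\|f\|.\tag{9}$$

**Step 2: A resolvent bound.** Put $\lambda=\rho^2/z$, so that $|\lambda|=1$. From $Pv=(v-f)/z$ we obtain

$$\hat Pv-\lambda v=\lambda(\rho^{-1}-1)v-\lambda\rho^{-1}f+\frac{\sum_jv_j}{nM}\mathbf 1.$$

By (9) and $\rho\ge1/2$, this vector has norm at most $5\|f\|$. Also $\|v\|_\infty\le nM\|f\|$.

By (2), we have $(Kv)_i=\sum_jK_{ij}(v_j-(\hat Pv)_i)$ and $|K_{ij}|\le4\hat P_{ij}$. Thus $\|Kv\|\le4W(v)$. Lemma 3 with $\eta=5\|f\|$ gives

$$\|KR(z)f\|\le\Lambda\|f\|,\qquad\Lambda:=C\min\bigl\{M^2,M^{3/2}\sqrt{\log(nM)}\bigr\},\tag{10}$$

where we take $C\ge1$, so that $\Lambda\ge1$.

**Step 3: Complex biases.** Let $\zeta\in\mathbb C$ with $|\zeta|\le1/(2\Lambda)$. For $|z|=\rho^2$, factor

$$I-z(P+\zeta K)=\bigl(I-z\zeta KR(z)\bigr)(I-zP).$$

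By (10), the first factor has an inverse of norm at most $2$. So for no such $\zeta$ does $P+\zeta K$ have an eigenvalue of modulus $\rho^{-2}$. At $\zeta=0$ the spectral radius is $1$. By continuity, it stays below $\rho^{-2}$ on the whole disc $|\zeta|\le1/(2\Lambda)$.

Consequently

$$g(z)=\mu\bigl(I-z(P+\zeta K)\bigr)^{-1}w$$

is holomorphic on a neighborhood of $|z|\le\rho^2$, and its $n$th Taylor coefficient is $a(\theta+\zeta)$. On $|z|=\rho^2$ we have $g(z)=\mu R(z)f$ with $\|f\|\le2\|w\|\le2$. So $|g|\le2nM$ on that circle, by (9).

By Cramer's rule, $g$ is a ratio of polynomials of degree at most $M$. Fact F3 and $\rho^{-n}\le4$ give

$$|a(\theta+\zeta)|=\Bigl|\frac1{2\pi\mathrm in}\oint_{|z|=\rho^2}g'(z)z^{-n}\,dz\Bigr|\le\frac{\rho^{-2n}}n\cdot M\cdot2nM\le32M^2.$$

**Step 4: The derivative.** Let $F(x)=a(\theta+x/(2\Lambda))$. By Step 3, $|F|\le32M^2$ on the unit disc. For real $x\in[-1,1]$, the bias $\theta+x/(2\Lambda)$ lies in $[-1,1]$, so $F(x)$ is a probability. Lemma 4 gives $|a'(\theta)|=2\Lambda|F'(0)|\le C\Lambda\log M$. ∎

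*Proof of Corollary 2.1.* The matrices $A^\pm=(P+\tilde P)/2\pm(P-\tilde P)/(2\varepsilon)$ are stochastic, and they give $P_\varepsilon=P$ and $P_{-\varepsilon}=\tilde P$. Let $w$ be the indicator of any set of states, and integrate Theorem 2 over $[-\varepsilon,\varepsilon]$. For $n=1$, use Theorem 1 instead. ∎

### 4.4. Theorem 3: Phase-Slip Learners

Suppose a learner reads its samples in blocks of length $q$ and occasionally discards one sample between blocks. After $n$ samples and $N$ discards, its position in the current block is $n-N$ modulo $q$. Since $n$ is known, that position reveals $N$ modulo $q$. The same states thus serve two purposes: they delimit blocks, which amplifies the bias, and they count discards.

**Theorem 3 (Phase-Slip Learners).** Put $A_0=2^{15}$. Let $q\ge16$ and $m\ge d\ge A_0$ be integers such that

$$q^2md\,\varepsilon\ge A_0,\qquad n\ge4^qm^2d^3.\tag{11}$$

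Then $M^*(\varepsilon,n)\le6q(m+d^2)$.

*Proof.*

**Step 1: The learner.** Let $r\in(0,1]$ be a parameter, chosen below. The learner repeats rounds that have three stages.

1. *Walk.* Start at $x=0$. After a block of $q$ plus signs, increase $x$ by one. After a block of $q$ minus signs, decrease it by one. After any other block, leave it unchanged. Stop on reaching $\sigma m$, where $\sigma\in\{-1,+1\}$.
2. *Delay.* Set a counter to $d^2+\sigma d$. After each further block, decrease it by one with probability $r$, independently of the samples. Stop at zero.
3. *Slip.* Discard one sample.

A state records the position in the block, whether the block so far is all plus, all minus or mixed, and the value of the walk or of the counter. One further state, assigned position zero, performs the slip. The number of states is at most

$$3q(2m-1+d^2+d)+1\le6q(m+d^2).$$

The round lengths are i.i.d. copies of $T=q(G+H)+1$, where $G$ and $H$ count the blocks in the first two stages. The number of discards $N$ is the renewal count of Lemma 5, and the final state determines $N$ modulo $q$.

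**Step 2: The walk.** At bias $+\varepsilon$, the walk moves up or down with probabilities $s_\pm=((1\pm\varepsilon)/2)^q$ per block. At bias $-\varepsilon$ these are interchanged, so $G$ has the same law under both hypotheses. The gambler's ruin formula gives $\mathbb E\sigma=\pm\beta$ at bias $\pm\varepsilon$, where

$$\beta=\tanh(qm\operatorname{artanh}\varepsilon)\ge\tfrac12\min\{1,qm\varepsilon\}.$$

By (11) and $d\ge A_0$,

$$\beta qd\ge2^{14}.\tag{12}$$

At bias $+\varepsilon$, the quantity $(x+m)^2$ stays in $[0,4m^2]$. Its expected increase per block is at least $s_++s_-\ge2^{1-q}$. So from any position, the expected number of remaining blocks is at most $g:=2^{q+1}m^2$. Since $G^2\le2\sum_{0\le i<G}(G-i)$, the Markov property gives $\mathbb EG^2\le2g^2$.

**Step 3: The round length.** Set

$$u=\frac{4n\beta}{qd^2},\qquad r=\frac{qd}u.$$

We have $\beta\ge1/(qd)$ by (12), and $2^q\ge q^3$ for $q\ge16$. So (11) gives $u\ge qg$. In particular $r\le d/g\le1$.

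Given $\sigma$, the variable $H$ is a sum of $d^2+\sigma d$ independent geometric variables with parameter $r$. Hence $\mathbb EH=(d^2\pm\beta d)/r$ and $\operatorname{Var}H\le3d^2/r^2$. At bias $\pm\varepsilon$, it follows that

$$\tau_\pm:=\mathbb ET=u(d+\gamma\pm\beta),\qquad\operatorname{Var}T\le2q^2\bigl(2g^2+3d^2/r^2\bigr)\le10u^2.$$

Here $\gamma=(q\,\mathbb EG+1)/u\in[0,2]$ is the same under both hypotheses. Since $\tau_\pm\ge u(d-1)$, Lemma 5 applies with $\kappa=16/d^2$.

**Step 4: The decision.** The centers $\nu_\pm=n/\tau_\pm$ satisfy

$$\nu_--\nu_+=\frac q2\cdot\frac{d^2}{(d+\gamma)^2-\beta^2}\in\Bigl[\frac q4,\frac{3q}4\Bigr],\qquad\nu_\pm\le\frac{qd}{3\beta}.$$

Let $I_\pm$ be the set of integers at distance less than $q/8$ from $\nu_\pm$. An element of $I_-$ minus an element of $I_+$ lies strictly between $0$ and $q$. So the two sets are disjoint modulo $q$.

The learner accepts exactly when $N$ is congruent modulo $q$ to an element of $I_+$. At bias $\pm\varepsilon$ it can err only if $N\notin I_\pm$. By Lemma 5 with $x=q/8$ and by (12), this has probability at most

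$$\frac{16}{d^2}\cdot\frac{qd/\beta}{(q/16)^2}=\frac{2^{12}}{\beta qd}\le\frac14.\qquad∎$$

### 4.5. Theorem 4: The Memory–Sample Trade-off

It remains to choose the parameters in Theorem 3 and compare the result with Theorems 1 and 2. Put

$$\ell=\log\frac1\varepsilon,\qquad L=\log(2+n\varepsilon^{7/3}),\qquad\Phi(\varepsilon,n)=\frac1{n\varepsilon^3}+\frac1{(\varepsilon^2L)^{1/3}}+\frac1{\sqrt\varepsilon}.$$

**Theorem 4 (Memory–Sample Trade-off).** Let $0<\varepsilon\le1/2$. No learner succeeds if $n<1/(36\varepsilon^2)$. There is an absolute constant $C_0$ such that, for all $n\ge C_0\varepsilon^{-2}$,

$$c\Bigl(\frac1{n\varepsilon^3}+\frac1{(\varepsilon^2\ell^2\log n)^{1/3}}+\frac1{\sqrt{\varepsilon\ell}}\Bigr)\le M^*(\varepsilon,n)\le C\,\Phi(\varepsilon,n).\tag{13}$$

In particular, $c\,\Phi/\ell\le M^*\le C\,\Phi$. If also $n\le\varepsilon^{-7/3}$, then $M^*=\Theta(1/(n\varepsilon^3))$.

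*Proof.*

**Lower bound.** Consider a successful learner, which must have $M\ge2$ states. By (3) and Theorem 1,

$$n\ge\frac1{36\varepsilon^2},\qquad M\ge\frac1{216\,n\varepsilon^3}.$$

If $M>1/\varepsilon$, the other two terms on the left of (13) are $O(M)$. Otherwise $\log M\le\ell$ and $\log(nM)\le2\log n$. Then (3) and Theorem 2 give

$$M^2\ell\ge c/\varepsilon,\qquad M^{3/2}\ell\sqrt{\log n}\ge c/\varepsilon.$$

Together these prove the left side of (13).

**Upper bound.** Take $C_0=4^{16}(2A_0)^5$.

*Case 1: $n\le C_0\varepsilon^{-7/3}$.* Put $x=n\varepsilon^2/C_0\in[1,\varepsilon^{-1/3}]$, and choose

$$q=16,\qquad d=A_0\lceil x\rceil,\qquad m=A_0\lceil1/(\varepsilon x)\rceil.$$

Since $1/(\varepsilon x)\ge x^2\ge x$, we have $m\ge d$. Also $md\varepsilon\ge A_0$ and $4^qm^2d^3\le C_0x/\varepsilon^2=n$. Theorem 3 gives

$$M^*\le C\Bigl(\frac1{\varepsilon x}+x^2\Bigr)\le\frac C{n\varepsilon^3}.$$

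*Case 2: $n>C_0\varepsilon^{-7/3}$.* Put $y=n\varepsilon^{7/3}/C_0>1$, and choose

$$q=16+\bigl\lfloor\min\{\log_4y,\ \varepsilon^{-1/2}\}\bigr\rfloor,\qquad x=(\varepsilon q^2)^{-1/3},\qquad d=A_0\lceil x\rceil,\qquad m=A_0\lceil x^2\rceil.$$

Again $m\ge d$, and $q^2md\varepsilon\ge A_0$. Since $x\le\varepsilon^{-1/3}$,

$$4^qm^2d^3\le4^{16}y\,(2A_0)^5\varepsilon^{-7/3}=n.$$

Theorem 3 gives $M^*\le Cq(1+x^2)=C\bigl(q+(\varepsilon^2q)^{-1/3}\bigr)$. The integer $q$ is within constant factors of $\min\{L,\varepsilon^{-1/2}\}$, so $M^*\le C\Phi$.

**Comparison.** We have $\log n\le L+\frac73\ell\le CL\ell$, so the left side of (13) is at least $c\,\Phi/\ell$. If $n\le\varepsilon^{-7/3}$, then $1/(n\varepsilon^3)\ge\varepsilon^{-2/3}$, and so $\Phi\le C/(n\varepsilon^3)$. ∎

**Corollary 4.1 (Sharpness of Corollary 2.1).** The factor $M^2\log M$ in Corollary 2.1 cannot be replaced by $o(M^2)$.

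*Proof.* The matrices $P_{\pm\varepsilon}$ of any learner satisfy the hypothesis of Corollary 2.1. For every $\varepsilon$ and all sufficiently large $n$, Theorem 4 supplies a learner with $O(\varepsilon^{-1/2})$ states whose two time-$n$ laws are at distance at least $1/3$. ∎

## 5. Numerical Illustrations

### 5.1. Comparison of Regimes

The table evaluates Theorem 4 as $\varepsilon\to0$.

| Sample size $n$ | Number of states | Determined up to |
|---|---|---|
| $C_0\varepsilon^{-2}$ | $\varepsilon^{-1}$ | constants |
| $\varepsilon^{-s}$, with $2<s\le7/3$ | $\varepsilon^{-(3-s)}$ | constants |
| $\varepsilon^{-s}$, with $s>7/3$ | $\varepsilon^{-2/3}$ | logarithms |
| $\exp(\varepsilon^{-s})$, with $0<s<1/2$ | $\varepsilon^{-(2-s)/3}$ | logarithms |
| at least $\exp(\varepsilon^{-1/2})$ | $\varepsilon^{-1/2}$ | logarithms |

The plateau at exponent $2/3$ is long. By (13), a learner with $\varepsilon^{-2/3+\delta}$ states needs $\log n\ge c\,\varepsilon^{-3\delta}/\ell^2$.

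### 5.2. An Explicit Learner

In the last regime, the walk and the delay can be dropped. Read blocks of length $q$, and discard one sample after each all-plus block. This takes $2q$ states. The time between discards is $qG+1$, where $G$ is geometric with parameter $((1+\theta)/2)^q$. So Lemma 5 applies with $\kappa=1$.

Take $\varepsilon=10^{-6}$, $q=6000$ and $n=250{,}000\,q\,2^q$. To one decimal place, the two centers are

$$\nu_+=251{,}504.5,\qquad\nu_-=248{,}504.5.$$

The windows of radius $1499$ around them are disjoint modulo $q$. Under either hypothesis, the error is at most

$$\frac{2\cdot251{,}505+1500}{1498^2}<0.225.$$

This learner has $12{,}000$ states. By (1), every learner of that size has long-run error above $0.49$, and long-run error $1/3$ requires more than $346{,}000$ states.

### 5.3. Failure of the Bounds Without Their Hypotheses

**Time-varying rules.** Four states suffice at every bias if the rule may depend on time [4]. So Theorem 2 requires time invariance.

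**Additive errors.** Compare two chains on two states. The first never moves. The second moves to an absorbing state with probability $\varepsilon$ per step. Their entries differ by at most $\varepsilon$, but the distance between their laws tends to $1$. So Corollary 2.1 requires relative errors.

## 6. Discussion

### 6.1. Relation to Existing Results

Optimizing the learner and letting $n\to\infty$ do not commute. Fixing the learner first gives the Hellman–Cover cost $\Theta(1/\varepsilon)$. Optimizing at each $n$ gives its square root, up to a logarithm. This measures the effect identified in [3].

Theorems 1 and 4 also show that, for $C_0\varepsilon^{-2}\le n\le\varepsilon^{-7/3}$, a free clock saves at most a constant factor in the number of states. For much larger $n$ the two models separate: time-varying learners need very few states [4, 9], while time-invariant learners still need polynomially many in $1/\varepsilon$.

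### 6.2. Practical Significance

Corollary 2.1 is a simulation lemma that involves neither a horizon nor a mixing time. If every transition probability of an $M$-state model is known to relative accuracy $c\delta/(M^2\log M)$, then the predicted law at each future time is within $\delta$ of the truth. Corollary 4.1 shows that accuracy of order $1/M$, which suffices for stationary distributions [11], is not enough for this purpose.

### 6.3. Limitations

1. **A logarithmic gap.** For $n\gg\varepsilon^{-7/3}$, our bounds differ by a factor of at most $O(\log(1/\varepsilon))$. We do not know whether the factor $\log M$ in Theorem 2 can be removed.

2. **Exact specification.** As in the classical problem, the learner is designed for two given biases and one given sample size. We make no claim about its behavior at other biases or times.

3. **Accounting.** Randomized transitions are free, and the description length of the rule is not counted. The constants in Theorem 3 are very large and have not been optimized.

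## 7. Conclusions

We determined the state complexity of finite-sample coin testing by time-invariant learners, up to one logarithmic factor. As the sample size grows, the number of states falls from $\varepsilon^{-1}$ to about $\varepsilon^{-2/3}$. It stays there for all larger polynomial sample sizes and eventually reaches about $\varepsilon^{-1/2}$.

The savings come from storing evidence in the phase of a clock. Their limit comes from an inequality for approximate eigenvectors, which also gives a nearly sharp perturbation bound for finite Markov chains at all times. The corresponding trade-offs for composite hypotheses, deterministic rules and vanishing error probabilities are left open.

## References

[1] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics* 41, 1970.

[2] R. A. Flower and M. E. Hellman. Hypothesis testing with finite memory in finite time. *IEEE Transactions on Information Theory* 18, 1972.

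[3] T. M. Cover, M. A. Freedman and M. E. Hellman. Optimal finite memory learning algorithms for the finite sample problem. *Information and Control* 30, 1976.

[4] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40, 1969.

[5] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. *IEEE Journal on Selected Areas in Information Theory*, 2024.

[6] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

[7] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

[8] M. Braverman, S. Garg and D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.

[9] M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

[10] M. Braverman, A. Rao, R. Raz and A. Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing* 43, 2014.

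[11] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65, 1993.

[12] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49, 2002.

[13] A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42, 2005.

[14] S. Lahiri and S. Ganguli. A memory frontier for complex synapses. *NeurIPS*, 2013.

[15] Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.

[16] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 10, 1946.

[17] F. I. Karpelevich. On the characteristic roots of matrices with nonnegative elements. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 15, 1951.

[18] R. J. LeVeque and L. N. Trefethen. On the resolvent condition in the Kreiss matrix theorem. *BIT* 24, 1984.

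[19] M. N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. *BIT* 31, 1991.

[20] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *Journal of Theoretical Probability* 26, 2013.
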